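# Distributed Adversarial Bandits with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms often run on many machines, each of which sees only the payoffs of its own decisions. Suppose that an adversary chooses the payoffs of $n$ arms and decides which of $k$ sites acts in each of $T$ rounds. Sharing every observation gives regret of order $\sqrt{nT}$, and sharing nothing gives $\sqrt{nkT}$. The trade-off between these extremes has remained open.

We determine it up to logarithmic factors for $n\le k$ and $T\ge kn^2$. The optimal regret is a staircase. It falls from $\sqrt{nkT}$ to $\sqrt{kT}$ at about $k$ messages, stays there, and falls to $\sqrt{nT}$ at about $\sqrt{kT}$ messages. For $n\ge k$, about $n$ messages in total give the centralized regret. The protocols resemble error compensation. Sites keep untransmitted payoff estimates in memory, a single arm is selected and broadcast, and the regret that this arm fails to remove is fed to the next selection.

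## 1 Introduction

The adversarial bandit problem [2] is a basic model of learning from partial feedback. We study it in a system of $k$ sites that communicate through a coordinator. In round $t$ one site $s_t$ is active. It plays an arm $a_t\in[n]$, and it alone observes the payoff $g_t(a_t)$, where $g_t\in[0,1]^n$. The regret of the system is

$$\max_{i\in[n]}\sum_{t=1}^T g_t(i)-\mathbb E\sum_{t=1}^T g_t(a_t).$$

With $O(T)$ messages the system can simulate a single learner, which has regret $O(\sqrt{nT})$ [1]. Without messages, independent learners have regret $O(\sqrt{nkT})$. Kanade, Liu and Radunović [13] introduced this model with full feedback, and asked for the explicit worst-case trade-off between regret and communication. Under bandit feedback the question has an additional difficulty, because the sites must also share the work of exploration.

A related mechanism appears in the analysis of sparsified SGD by Stich, Cordonnier and Jaggi [16]. Instead of an update $v_t$, their method transmits $\operatorname{comp}(m_t+v_t)$, which may have a single nonzero coordinate. The rest stays in memory:

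$$m_{t+1}=m_t+v_t-\operatorname{comp}(m_t+v_t).$$

The compressor needs to remove only a small fraction of the residual, since what it misses is presented to it again. The proof follows a virtual sequence in which nothing is withheld.

In this paper we use such a memory in one of our two variants, and both have an analogous contraction property for regret. We construct a protocol that selects one arm and thereby removes a $1/\operatorname{polylog}T$ fraction of the regret of any given strategy. Feeding the residual to further copies of the protocol gives nearly optimal regret with very few messages.

### 1.1 Related Work

With full feedback and $T\ge2k^{2.3}$, Kanade et al. [13] obtain regret $O(\log n\sqrt{k^{5(1+\epsilon)/6}T})$ from $O(T/k^\epsilon)$ messages, for $0<\epsilon<1/5$. They ask whether $T^{1-\delta}f(k)$ messages can give regret below $\sqrt{kT}$. We reuse their block construction for lower bounds, and their observation that synchronized play can earn enough to pay for lazy play. In the different model of [11, 18], the coordinator acts and each loss is split among servers.

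For stochastic bandits, logarithmically many communication rounds are known to suffice, in synchronous [17] and asynchronous [9] systems. Those protocols rely on stationary payoffs. The cooperative and federated adversarial algorithms of [3, 5, 19] communicate in every round.

Several of our tools are borrowed. The cascade of weak protocols is a form of online boosting [4]. Improving a baseline with a small pool of experts is central to memory-bounded prediction [14, 15], and learning from few distinct experts is studied in [20]. Our random thresholds use the shift argument of Kalai and Vempala [12]. Our trackers adapt distributed counters [8, 10], and the flag rule in Section 2.3 is a version of Doob's upcrossing strategy.

### 1.2 Contributions

Let $2\le n\le T$ and $1\le k\le T$. An oblivious adversary fixes the sequence $(s_t,g_t)$, so different sites may see unrelated payoffs. As in [13], the horizon and the current round are known, messages arrive instantly, and a message holds $O(n)$ numbers. Messages may be exchanged before and after an arm is played.

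Let $R^\star(C)$ be the smallest worst-case regret of a protocol that sends at most $C$ messages in expectation on every input. For $n\le k$ and $T\ge kn^2$ we show

$$R^\star(C)=\begin{cases}\Theta(\sqrt{nkT}),& C\le k/8,\\[2pt] \tilde\Theta(\sqrt{kT}),& k\operatorname{polylog}T\le C\le\sqrt{kT}/10,\\[2pt] \tilde\Theta(\sqrt{nT}),& C\ge\sqrt{kT}\operatorname{polylog}T,\end{cases}\tag{1}$$

where tildes hide powers of $\log T$. For $n\ge k$ we obtain regret $\tilde O(\sqrt{nT})$ with $\tilde O(n)$ messages. We know of no earlier bandit protocol in this model that attains the centralized regret, up to logarithms, with polynomially fewer than $T$ messages.

Section 2 presents the protocols, Section 3 outlines their analysis, and Section 4 proves the lower bounds. We have not optimized the powers of $\log T$, which are large.

## 2 Bandits with Memory

We first state the property that a single selection must have, and then construct two protocols with that property.

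### 2.1 Contractive Protocols

A *refinement instance* is a fixed sequence $(s_t,g_t,d_t)$, where $d_t\in[n]$ is a default arm shown to site $s_t$ before it acts. At *feedback rate* $\gamma$, an independent coin $\xi_t\sim\mathrm{Bernoulli}(\gamma)$ is tossed after $a_t$ is chosen. The site sees the coin, and it sees $g_t(a_t)$ only if $\xi_t=1$.

**Definition 2.1 (contraction).** A protocol is an *$(\alpha,E)$-contraction* if, for every given $\gamma\in(0,1]$, every refinement instance and every arm $i$,

$$\mathbb E\sum_t\bigl(g_t(i)-g_t(a_t)\bigr)\le(1-\alpha)\sum_t\bigl(g_t(i)-g_t(d_t)\bigr)+\frac{E}{\sqrt\gamma}.$$

Write $x_t(i)=g_t(i)-g_t(d_t)\in[-1,1]$, and call $\sum_t x_t(a_t)$ the *gain*. The definition asks for expected gain at least $\alpha\sum_t x_t(i)-E/\sqrt\gamma$.

### 2.2 Why Thinning the Messages Is Not Enough

Suppose that each observation is forwarded with probability $C/T$ and otherwise discarded. The variance of the payoff estimates grows by a factor $T/C$, and the usual regret bound becomes $T\sqrt{n/C}$. One might instead make all sites play a common arm that rarely changes. But bandit learners with few switches cannot attain regret $\sqrt T$ [7].

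We therefore let the sites explore on their own and accumulate the results. Each arm receives a random threshold, and the first arm whose accumulated advantage reaches its threshold is broadcast. The adversary does not know the thresholds, so with constant probability this arm keeps rising. The sites then only have to choose between that arm and the default.

### 2.3 Bandits with Memory: Algorithm and Regret Bounds

Put $\Lambda=\lceil\log_2T\rceil+3$, $\alpha=10^{-6}\Lambda^{-5}$ and $L=\lceil\alpha^{-1}\ln T\rceil$.

> **Algorithm 1 (Mem-Bandit).** Run $L$ independent copies, called layers, of the protocol described below. Layer $l$ has feedback rate $\gamma_l=(1-\alpha)^{L-l}$. In round $t$:
>
> 1. Set $a^0_t=1$. For $l=1,\dots,L$, give layer $l$ the default $a_t^{l-1}$ and obtain its proposal $a_t^l$.
> 2. Toss the coins $\xi_t^l$. Play the proposal of the first layer with $\xi^l_t=1$. Such a layer exists because $\gamma_L=1$.
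> 3. Give that layer the observed payoff. Give payoff $0$ to every later layer with $\xi_t^l=1$.

A layer comes in a *local* and a *global* variant.

**Threads and parameters.** In the local variant, each site cuts its own rounds into consecutive *threads* of length $H=\lceil T/k\rceil$, the last one possibly shorter. There are at most $\kappa=2k$ threads. In the global variant, all rounds form one thread, and $H=T$, $\kappa=1$. In both cases $\kappa H\le4T$.

The coordinator draws a *guess* $(\Delta,\beta,b)$ uniformly at random and broadcasts it. Here $\Delta\in[1,H]$ and $b\in[1,\kappa]$ are powers of two, and $\beta\in\{0,-\Delta\}$. There are at most $2\Lambda^2$ guesses. The guess says that the advantage of some arm climbs from $\beta$ to $\beta+\Delta$ in $b$ threads.

Let $c_0$ be the constant in Lemma A.1, let $c_1=10^4c_0^2$, and set

$$w=\frac{\Delta}{\Lambda+3},\qquad \lambda=\frac{w}{4\Lambda},\qquad \delta=\frac{b}{\Lambda+2},\qquad \nu_0=\frac{c_1\Lambda H}{\lambda^2},\qquad \rho=\frac{\nu_0}{\gamma},$$

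$$q=\Bigl\lceil\frac{b}{c_1\Lambda^3}\Bigr\rceil,\qquad r=\Bigl\lceil\frac nq\Bigr\rceil,\qquad D=32c_1\Lambda^4\sqrt{\frac{(n+\kappa)T}{\gamma}}.$$

If $b\Delta<D$, the layer always proposes the default. Otherwise the guess is *active*, and Lemma A.2 gives

$$\kappa r\rho\Delta\le D/4,\qquad r\rho\le1/4,\qquad w\ge4.\tag{2}$$

**Probes.** Split the arms into $q$ fixed classes of size at most $r$. Each thread independently picks a uniformly random class. In every round the active site draws a *slot*. Each of the probe slots $(j,+)$ and $(j,-)$, $j\in[r]$, has probability $\rho/2$. A bet slot has probability $1/2$, and an idle slot takes the remaining probability.

On slot $(j,+)$ the site proposes the $j$-th arm of its thread's class, if that arm exists and is alive in the sense defined below. Until a bet begins, it proposes the default in all other cases. For an arm $i$ in position $j$ of its own class, define

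$$\hat x_t(i)=\frac{2\xi_t}{\nu_0}\Bigl(\mathbf 1\{\text{slot }(j,+)\}\,g_t(i)-\mathbf 1\{\text{slot }(j,-)\}\,g_t(d_t)\Bigr).$$

Then $\mathbb E\hat x_t(i)=x_t(i)$. We define this quantity for *all* arms and rounds, although a site can compute it only for the arms it is probing. For $\nu\le\nu_0$, its sparsified version is

$$\hat x_t^{\nu}=\frac{\nu_0}{\nu}\,\mathbf 1\{\omega_t\le\nu/\nu_0\}\,\hat x_t,$$

where the $\omega_t$ are independent and uniform on $[0,1]$.

**Memory.** For a given thread, let $X_t(i)$ be the sum of $x_{t'}(i)$ over its rounds $t'\le t$. We estimate it by $Y_t(i)$.

In the local variant, $Y_t(i)$ is the corresponding sum of $\hat x_{t'}(i)$, which the site keeps in memory.

In the global variant, $Y_t$ is the sum of the following vectors, which the sites send to the coordinator. Put $P=\lceil\sqrt{kT}\rceil$ and $\nu_*=c_1\Lambda\max(P,\lambda)/\lambda^2\le\nu_0$. The active site sends $\hat x_t^{\nu_*}$ if it is nonzero, and updates its memory by

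$$m\leftarrow m+\hat x_t-\hat x_t^{\nu_*}.$$

Every $P$ rounds, all sites send and clear their memories. Thus $Y_t$ plus the memories equals the virtual sum $\sum_{t'\le t}\hat x_{t'}$. Only the coordinates of living arms are actually maintained.

**Levels.** Within a thread, arm $i$ *dies* at the first time when $|Y_t(i)|>3\Delta$. In the global variant, deaths are broadcast. The arm becomes *primed* at the first time $t\ge0$ when $Y_t(i)\le\beta+w$. For $u\in[\Lambda+1]$, it *reaches level $u$* at the first later time when $Y_t(i)\ge\beta+(u+1)w$, provided that it is still alive.

Let $K_t(i,u)$ be the number of threads in which $i$ has reached level $u$ by time $t$. Let $\tilde K_t(i,u)$ be $q$ times the number of these threads whose class contains $i$. Define

$$\tau(i,u)=\min\{t:\tilde K_t(i,u)\ge u\delta\},\qquad\min\emptyset=\infty.$$

These times are nondecreasing in $u$.

**Selection.** At the start, the coordinator draws and broadcasts independent thresholds $u_i\in[\Lambda]$ with $\Pr(u_i=u)\propto2^u$. The *winner* $I$ minimizes $\tau(i,u_i)$, with ties broken by index. It is broadcast after round $\tau=\tau(I,u_I)$. If this time is infinite, there is no winner.

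In the local variant, a thread reports an arm $i$ of its class when $i$ reaches level $u_i$. These reports suffice to detect the winner. In the global variant, the coordinator already knows $Y$.

**The local bet.** After round $\tau$, probing stops. Every thread runs Exp4 [2] on its remaining rounds, with the two actions "winner" and "default". Its policies play the winner on one interval, possibly empty, and the default elsewhere.

**The global bet.** Probing continues. Let $\tau'$ be the time at which $I$ dies, or $T$ if it survives. For $\tau\le t\le\tau'$, define the virtual sequence

$$S_t=\sum_{\tau<t'\le t}z_{t'},\qquad z_t=\hat x_t(I).$$

The coordinator draws $\theta=\lambda(\Lambda-\zeta)$, where $\zeta$ is standard exponential. If $\theta\le0$, there is no bet. Otherwise let $N=\lceil\sqrt{T/k}\rceil$ and $h=\lambda/N$. A flag starts at $f_\tau=0$. It is set to $1$ when $S_t\ge\theta+h$, set to $0$ when $S_t<\theta$, and otherwise unchanged. On a bet slot in round $t+1$, the site proposes $I$ if and only if

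$$p_{t+1}:=\mathbf 1\{S_t\ge\theta+hf_t\}$$

equals $1$. The bet ends when the flag has risen $N$ times, when $Y_t(I)-Y_\tau(I)\ge\theta+2\lambda$, or at time $\tau'$, whichever comes first. The end is broadcast. Outside the bet we put $p_t=0$.

**Tracking the virtual sequence.** No single machine knows $S_t$. However, the flag and $p$ can change only when the segment between $S_{t-1}$ and $S_t$ meets $[\theta,\theta+h]$. Let $e_t$ be the distance between these two sets.

We use trackers $j=0,\dots,J$, where $J=\lceil\log_2(T/k)\rceil$. Tracker $j$ divides the rounds into fixed windows of length $k2^j$, and has parameters

$$\nu_j=\min(\nu_0,2^{-j}),\qquad\varepsilon_j=4c_0\,2^j\Lambda\sqrt k.$$

When tracker $j$ starts at time $t$, the coordinator collects every site's share of $S_{t-1}$ and $S_t$. Until the window ends, the sites forward the nonzero values $\hat x^{\nu_j}(I)$, which the coordinator adds to its estimate.

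Tracker $J$ runs throughout the bet. After each round, for $j=J-1,\dots,0$ in this order, an idle tracker $j$ starts if tracker $j+1$ is running and estimates $e_t\le\varepsilon_{j+1}$. Tracker $0$ is exact. While it runs, the coordinator updates the flag, and each active site asks for $p_t$. When it stops, the current value of $p$ is broadcast.

**Theorem 2.2.**

1. With local layers, Algorithm 1 has regret $O(\Lambda^{15}\sqrt{(n+k)T})$ and sends $O(\Lambda^6k+\Lambda^9n)$ messages.
2. With global layers and $n\le k$, it has regret $O(\Lambda^{15}\sqrt{nT})$ and sends $O(\Lambda^8\sqrt{kT}+\Lambda^6kn)$ messages in expectation.

**Remark 2.3 (size of the messages).** In part 1, every message after the initial random choices consists of a layer index and an arm index. With shared randomness, the entire run therefore uses $\tilde O(n+k)$ bits. This variant does not need the global round counter.

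## 3 Proof Outline

The lemmas below are proved in Appendix A.2.

**Feeding back the residual.** Early layers may have large regret, but they control few rounds. The rates $\gamma_l$ balance these two effects.

**Lemma 3.1.** If a layer is an $(\alpha,E)$-contraction that sends at most $C_0$ messages in expectation, then Algorithm 1 has regret at most $L(1+2E/\alpha)$ and sends at most $LC_0$ messages in expectation.

From now on we consider one layer on a fixed refinement instance.

**Bounding the memory.** The sparsified quantities stay close to the virtual ones, which stay close to the true ones.

**Lemma 3.2.** For every active guess there is an event $\mathcal G$, determined by the slots, coins, classes and $(\omega_t)$, with $\Pr(\mathcal G^c)\le2^{-5\Lambda}$, on which the following hold.

(a) $|Y_t(i)-X_t(i)|\le\lambda/4$ for all threads, arms and times.

(b) Fix $i$ and $u$, and order the threads in which $i$ reaches level $u$ by the time at which it does so. For every prefix of length $p\le b$, $q$ times the number of its threads whose class contains $i$ is within $\delta/4$ of $p$.

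(c) In the global variant, for every arm $i$ and interval $W$,
$$\Bigl|\sum_{t\in W}(\hat x_t(i)-x_t(i))\Bigr|\le\frac\lambda8,\qquad\sum_{t}\hat x_t(i)^2\le\frac{\lambda^2}{100}.$$
If $|W|\le k2^j$, then also $\bigl|\sum_{t\in W}(\hat x_t^{\nu_j}(i)-\hat x_t(i))\bigr|\le\varepsilon_j$.

**Selecting one coordinate.** Call the selection a *success* if $\mathcal G$ holds, there is a winner, and at least $\delta/2$ threads have the following property: the winner reaches levels $u_I$ and $u_I+1$ at times $\tau\le t<t'$, and $X_{t'}(I)-X_t(I)\ge w/2$.

**Lemma 3.3.** Suppose that $Z=\sum_tx_t(i^\star)\ge\kappa+8\Lambda D$ for some arm $i^\star$. Then there is an active guess with $b\Delta\ge Z/(16\Lambda)$ under which success has probability at least $1/5$.

**Collecting the gain.** A wrong guess must cost little, even when $\Delta$ is very large.

**Lemma 3.4.** Under every active guess, the expected gain is at least
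$$\Pr(\text{success})\,\frac{b\Delta}{640\Lambda^2}-D.$$

**Counting the messages.** In the global variant, each rise of the flag earns $h$. The bet can therefore end before the crossings become expensive to track.

**Lemma 3.5.** A local layer sends $O(k+\Lambda^3n)$ messages. For $n\le k$, a global layer sends $O(\Lambda^2\sqrt{kT}+kn)$ messages in expectation.

**Proof of Theorem 2.2.** Fix an arm $i^\star$ and let $Z=\sum_tx_t(i^\star)$. Inactive guesses have gain zero, so by Lemma 3.4 the expected gain is always at least $-D$. Note that $\kappa\le D$. If $Z<\kappa+8\Lambda D$, then $\alpha Z\le D$, and the expected gain is at least $\alpha Z-2D$. Otherwise Lemmas 3.3 and 3.4 give expected gain at least

$$\frac1{2\Lambda^2}\cdot\frac15\cdot\frac{Z}{16\Lambda}\cdot\frac1{640\Lambda^2}-D\ge\alpha Z-D.$$

A layer is thus an $(\alpha,E)$-contraction with $E=2D\sqrt\gamma=64c_1\Lambda^4\sqrt{(n+\kappa)T}$. The theorem follows from Lemmas 3.1 and 3.5, since $L=O(\Lambda^6)$. ∎

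## 4 Lower Bounds

The following bounds allow shared randomness, a known schedule and messages of any size. The first adapts the stochastic argument of [17]. The second uses the blocks of [13].

**Theorem 4.1.**

1. If $T\ge nk$ and $C\le k/8$, then $R^\star(C)\ge\sqrt{nkT}/60$.
2. For every $C$, we have $R^\star(C)\ge\sqrt{kT}/5-C$.

*Proof.* Let $B=\lfloor T/k\rfloor\ge T/(2k)$. Use $B$ blocks of $k$ rounds, in each of which every site acts once. Payoffs in the remaining rounds are zero. It suffices to prove each bound on average over a random input.

For part 1, let $\epsilon=\frac15\sqrt{n/B}\le\frac15$. Payoffs are independent Bernoulli variables, with mean $\frac12+\epsilon$ for one uniformly chosen arm and mean $\frac12$ for the others. By Lemma A.1 of [2], averaged over the chosen arm, any single learner with horizon $B$ plays that arm at most

$$\frac Bn+\frac B2\sqrt{-\frac Bn\ln(1-4\epsilon^2)}\le\frac{3B}4$$

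times in expectation. Apply this to each site, run as if it never received a message. The real run of a site differs from this isolated run only if it receives a message. Hence the system plays the good arm at most $\frac34kB+CB\le\frac78kB$ times in expectation. Its regret is at least $\epsilon kB/8\ge\sqrt{nkT}/60$.

For part 2, draw independent uniform signs $\sigma_1,\dots,\sigma_B$. In block $j$, arm $1$ pays $(1+\sigma_j)/2$ and every other arm pays $(1-\sigma_j)/2$. The second and fourth moments give $\mathbb E|\sum_j\sigma_j|\ge\sqrt{B/3}$. So the best arm earns at least $kB/2+\sqrt{kT}/5$ in expectation.

Consider the arm that a site would play in block $j$ if it received no message between the start of the block and its decision. This arm is independent of $\sigma_j$ and has mean payoff $\frac12$. The real arm differs from it only if such a message arrives, and each message is charged at most once. The system therefore earns at most $kB/2+C$ in expectation. ∎

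Even a centralized learner has worst-case regret at least $\sqrt{nT}/20$ [2, Theorem 5.1]. Conversely, running an algorithm with regret $O(\sqrt{nH})$ [1] in each local thread gives regret $O(\sqrt{nkT})$ without messages. These two facts, together with Theorems 2.2 and 4.1, prove (1), because $kn\le\sqrt{kT}$ when $T\ge kn^2$.

## 5 Conclusion

Distributing an adversarial bandit problem causes two separate losses. Repeating the exploration at every site can be avoided with $\tilde O(n+k)$ short messages. Acting on stale information costs a further $\sqrt{kT}$, and removing this term takes about $\sqrt{kT}$ messages. One cascade handles both, with a different use of the sites' memory in each case.

Some cases remain open. For $n>k$, the number of messages needed for centralized regret is located only between $\Omega(k)$ and $\tilde O(n)$. For $T<kn^2$, we do not know whether the term $kn$ in Theorem 2.2 is necessary. Our selection step also relies on the adversary being oblivious.

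# Appendix

## A Proofs

### A.1 Useful facts

**Lemma A.1.** There is an absolute constant $c_0\ge1$ with the following property. If $V_1,\dots,V_p$ are independent, $|V_j|\le2/\nu$ and $\Pr(V_j\ne0)\le\nu$, then with probability at least $1-2^{-10\Lambda}$,

$$\Bigl|\sum_j(V_j-\mathbb EV_j)\Bigr|\le c_0\bigl(\sqrt{p\Lambda/\nu}+\Lambda/\nu\bigr).$$

*Proof.* This is Bernstein's inequality, as $|V_j-\mathbb EV_j|\le4/\nu$ and $\operatorname{Var}V_j\le4/\nu$. ∎

**Lemma A.2.** Every active guess satisfies (2). In the global variant it also satisfies $\lambda^2\ge4c_1\Lambda nT$.

*Proof.* We have $\lambda\ge\Delta/(8\Lambda^2)$ and $r\le n/q+1\le c_1\Lambda^3(n+\kappa)/b$. Therefore

$$\kappa r\rho\Delta\le\frac{256c_1^2\Lambda^8(n+\kappa)T}{\gamma\,b\Delta}=\frac{D^2}{4b\Delta}\le\frac D4.$$

Since $D\le b\Delta\le\kappa\Delta$, it follows that $r\rho\le1/4$. Also $\Delta\ge D/\kappa\ge22\Lambda^4$, which gives $w\ge4$. In the global variant $r=n$, so $n\nu_0\le1/4$, which is the last claim. ∎

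We also use the standard inequality for exponential weights [6]. With $M$ policies, learning rate $\eta$, weights $Q_t$ and nonnegative losses $\hat\ell_t$, every policy $\pi$ satisfies

$$\sum_t\langle Q_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(\pi)\le\frac{\ln M}\eta+\frac\eta2\sum_t\langle Q_t,\hat\ell_t^{\,2}\rangle.\tag{3}$$

### A.2 Proof of the Main Theorem

**Proof of Lemma 3.1.** Layer $l$ faces the defaults $a_t^{l-1}$ and the payoffs

$$g_t^l=g_t\prod_{j<l}(1-\xi^j_t).$$

These depend only on the input and on the randomness of earlier layers. Conditionally on that randomness, layer $l$ faces a fixed refinement instance, and step 3 gives it the correct feedback. The message bound follows.

Let $i^\star$ be the best arm of the input, and put $R_l=\mathbb E\sum_t(g^l_t(i^\star)-g^l_t(a^l_t))$. The coin $\xi_t^l$ is independent of $(g_t^l,a_t^l)$. Hence the regret of Algorithm 1 is $\sum_l\gamma_lR_l$, and the defaults of layer $l+1$ have expected regret $(1-\gamma_l)R_l\le R_l^+$ against $i^\star$. Here $R^+=\max(R,0)$.

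With $R_0=T$, Definition 2.1 gives $R_l^+\le(1-\alpha)R_{l-1}^++E/\sqrt{\gamma_l}$. Multiplying by $\gamma_l$,

$$\gamma_lR_l^+\le\gamma_{l-1}R^+_{l-1}+E\sqrt{\gamma_l}.$$

We have $\gamma_0T=(1-\alpha)^LT\le1$ and $\sum_l\sqrt{\gamma_l}\le2/\alpha$. Thus each of the $L$ terms $\gamma_lR_l$ is at most $1+2E/\alpha$. ∎

**Proof of Lemma 3.2.** Apply Lemma A.1 to every arm and every interval of every thread, for the variables $\hat x_t(i)$. In the global variant, apply it also to $|\hat x_t(i)|$ and to the sparsified variables at rates $\nu_*$ and $\nu_j$.

The ordered lists in (b) do not depend on the classes chosen by the threads. Conditionally on these lists, apply the lemma with $\nu=1/q$ to $q$ times the class indicators of each prefix. Altogether there are at most $3T^3(\Lambda+1)\le2^{5\Lambda}$ applications. Let $\mathcal G$ be the event that all their bounds hold.

Suppose that $\nu=c_1\Lambda H'/\lambda^2$ with $p,\lambda\le H'$. Then the bound of Lemma A.1 is at most $c_0(\lambda/\sqrt{c_1}+\lambda/c_1)\le\lambda/8$. Taking $H'=H$ proves (a) in the local variant, and the first claim of (c). Taking $H'=\max(P,\lambda)$ bounds the error since the memories were last cleared, and so proves (a) in the global variant.

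Claim (b) is exact when $q=1$. Otherwise $q\le2b/(c_1\Lambda^3)$, and the deviation is at most $c_0(\sqrt{bq\Lambda}+q\Lambda)\le b/(50\Lambda)\le\delta/4$.

Since $\mathbb E|\hat x_t(i)|\le2$, we have $\sum_t|\hat x_t(i)|\le3T$ on $\mathcal G$. Hence $\sum_t\hat x_t(i)^2\le6T/\nu_0\le\lambda^2/100$.

The last sum in (c) vanishes if $\nu_j=\nu_0$. Otherwise $\nu_j=2^{-j}<\nu_0$, and both estimated sums are within $c_02^j(\sqrt{k\Lambda}+\Lambda)\le\varepsilon_j/2$ of the true sum. ∎

**Proof of Lemma 3.3.**

*The guess.* Consider the threads in which $X_T(i^\star)\ge1$. Their totals add up to at least $Z-\kappa\ge Z/2$. For each of them, let $\Delta$ be the power of two with $\Delta\le\max_t|X_t(i^\star)|<2\Delta$. Let $\beta=0$ if the path reaches $\Delta$, and $\beta=-\Delta$ otherwise. In both cases the path is at most $\beta$ at some time and at least $\beta+\Delta$ later.

There are at most $2\Lambda$ types $(\Delta,\beta)$. So some type is shared by $b'$ threads with $2\Delta b'\ge(Z-\kappa)/(2\Lambda)$. Let $b$ be the largest power of two not exceeding $b'$. Then

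$$b\Delta\ge\frac{Z-\kappa}{8\Lambda}\ge\max\Bigl(D,\frac Z{16\Lambda}\Bigr).$$

Fix this active guess, and fix an outcome in $\mathcal G$ of the slots, coins, classes and $(\omega_t)$. This determines all the times $\tau(i,u)$, while the thresholds remain independent.

By (a), $|Y-X|\le w/8$. In each of the $b'$ threads, $i^\star$ therefore never dies and reaches every level. By (b), $\tilde K_T(i^\star,u)\ge b-\delta/4\ge u\delta$ for all $u\le\Lambda+1$. So a winner exists for every choice of the thresholds.

*The winner passes one more level.* Suppose that $i$ wins with threshold $u\ge2$. Lower its threshold to $u-1$ and keep the others. Then $i$ still wins, and $\tau(i,u)<\infty$. For fixed $i$ this map is injective and halves probabilities. Summing over $i$,

$$\Pr\bigl(\tau(I,u_I+1)<\infty\bigr)\ge\frac12\sum_i\bigl(\Pr(I=i)-\Pr(u_i=1)\bigr)=\frac12\Bigl(1-\frac n{2^\Lambda-1}\Bigr)\ge\frac14.$$

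*This event implies success.* Write $u=u_I$. We have $\tilde K_{\tau-1}(I,u)<u\delta$. By (b), applied to the prefix of length $b$, this forces $K_{\tau-1}(I,u)<b$. A second application gives $K_{\tau-1}(I,u)<(u+\frac14)\delta$.

Similarly, $\tilde K_T(I,u+1)\ge(u+1)\delta$ gives $K_T(I,u+1)\ge(u+\frac34)\delta$. This follows from (b) if $K_T(I,u+1)\le b$, and is immediate otherwise. Hence at least $\delta/2$ threads reach level $u$ at a time $t\ge\tau$, and level $u+1$ at a time $t'\ge t$.

In such a thread, $Y_{t-1}(I)<\beta+(u+1)w$ and $Y_{t'}(I)\ge\beta+(u+2)w$. Since $X$ moves by at most $1$ per round,

$$X_{t'}(I)-X_t(I)\ge w-\frac w4-1\ge\frac w2.$$

In particular $t'>t$. The success probability is at least $\frac14\Pr(\mathcal G)\ge\frac15$. ∎

**Proof of Lemma 3.4.** Proposing the default gains nothing, so only probes and bets contribute.

*Probes.* A thread probes each arm $i$ of its class up to a stopping time $t_i$, which is no later than the death of the arm. In each round until then it proposes $i$ as a probe with conditional probability $\rho/2$. The expected gain of the probes is thus $\rho/2$ times the expected sum of $X_{t_i}(i)$ over at most $\kappa r$ pairs of a thread and an arm.

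On $\mathcal G$ each term is at least $-3\Delta-w/8-1\ge-4\Delta$, and it is always at least $-T$. By (2), the expected gain of the probes is at least $-\frac52\kappa r\rho\Delta\ge-\frac58D$.

*The local bet.* Condition on the history up to $\tau$. Each thread has at most $H^2+1\le e^{2\Lambda}$ policies. If the chosen action had probability $\pi_t$, Exp4 assigns the loss $\xi_t(1-g_t(a_t))/(\gamma\pi_t)$ to the policies that recommended it, and zero to the others.

These estimates are unbiased, and $\mathbb E\langle Q_t,\hat\ell_t^{\,2}\rangle\le2/\gamma$. By (3) with $\eta=\sqrt{2\Lambda\gamma/H}$, the expected gain of a thread is at least that of its best interval after $\tau$, minus $2\sqrt{2\Lambda H/\gamma}$. Over all threads these deductions total at most $D/4$. The gains of the best intervals are always nonnegative, and on success they total at least $\delta w/4\ge b\Delta/(16\Lambda^2)$. This proves the local case.

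*The global bet.* We first check that the trackers implement the bet on $\mathcal G$. By (c), a running tracker $j$ estimates $e_t$ within $\varepsilon_j$. If $e_t=0$, downward induction on $j$ shows that all trackers run at time $t$, so the coordinator knows $S_t$. If $e_t>0$, neither the flag nor $p$ changes.

Whether or not $\mathcal G$ holds, the value of $p_t$ that the site uses is determined before its slot is drawn. So the expected gain of the bet is $\frac12\mathbb E\sum_tp_tz_t$.

Condition on all randomness except $\theta$, and assume $\mathcal G$. The path $S$ on $[\tau,\tau']$ is then fixed. For $\theta>0$, put $\Phi_t=(S_t-\theta-hf_t)^+$, so that $\Phi_\tau=0$. Let $o_t=|z_t|$ if the segment between $S_{t-1}$ and $S_t$ contains $\theta$ or $\theta+h$, and $o_t=0$ otherwise.

With the flag held fixed, round $t$ increases $\Phi$ by at most $p_tz_t+o_t$. Raising the flag lowers $\Phi$ by exactly $h$. Lowering the flag leaves $\Phi=0$ unchanged. If the bet ends at time $\bar t$ after $\bar N$ rises, then

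$$\sum_tp_tz_t\ge\Phi_{\bar t}+h\bar N-\sum_to_t.\tag{4}$$

The term $\Phi_{\bar t}+h\bar N$ is at least $\max(h\bar N,S_{\bar t}-\theta)$, and in particular nonnegative. By (a) and (c), $Y_t(I)-Y_\tau(I)$ is within $\lambda$ of $S_t$. Hence this term is at least $\lambda$ if either of the first two stopping rules applies. One of them does apply if $0<\theta\le S^*-3\lambda$, where $S^*=\max_{\tau\le t\le\tau'}S_t$.

Put $F=\Pr(\theta\le S^*)=\min(1,e^{S^*/\lambda-\Lambda})$. Then

$$\Pr(0<\theta\le S^*-3\lambda)\ge e^{-3}F-e^{-\Lambda}.$$

The density of $\theta$ on $(-\infty,S^*]$ is at most $F/\lambda$. By (c),

$$\mathbb E_\theta\sum_to_t\le\frac{2F}\lambda\sum_tz_t^2\le\frac{F\lambda}{50}.$$

Substituting into (4), and using $\lambda e^{-\Lambda}\le1$,

$$\mathbb E_\theta\sum_tp_tz_t\ge\Bigl(e^{-3}-\frac1{50}\Bigr)F\lambda-1\ge\frac{F\lambda}{40}-1.$$

On success, $S^*\ge w/2-\lambda/8\ge\Lambda\lambda$, so $F=1$. Outside $\mathcal G$ we use $\sum_t|z_t|\le2T/\nu_0\le2T^2$. The expected gain of the bet is therefore at least $\Pr(\text{success})\,\lambda/80-1$. Since $b=1$ and $\lambda\ge\Delta/(8\Lambda^2)$, this proves the global case. ∎

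**Proof of Lemma 3.5.** A local layer makes $O(1)$ broadcasts. Reports stop when the winner is found. Since $u_i\delta\le b$, each arm is reported at most $b/q+1\le c_1\Lambda^3+1$ times.

In a global layer, deaths cost at most $kn$ messages, and clearing the memories costs $O(kT/P)=O(\sqrt{kT})$. By Lemma A.2, the expected number of nonzero vectors $\hat x_t^{\nu_*}$ is at most

$$nT\nu_*\le\frac P4+\frac12\sqrt{c_1\Lambda nT}=O(\sqrt{\Lambda kT}).$$

It remains to count the messages of the trackers. One run of tracker $j$ costs $O(k)$ messages to start and stop, and at most $k2^j\nu_j\le k$ forwarded values in conditional expectation. A run of tracker $0$ also answers at most $k$ requests. Tracker $J$ runs once. A tracker $j<J$ has at most $2T/(k2^j)$ windows and starts at most once in each. Starts outside $\mathcal G$ therefore contribute $O(1)$ messages in expectation.

Condition again on everything except $\theta$, and assume $\mathcal G$. Tracker $j$ starts only if $e_t\le2\varepsilon_{j+1}=4\varepsilon_j$. For one of its windows, let $[y_-,y_+]$ be the union of the segments of $S$ in that window. This interval does not depend on $\theta$. There are two cases.

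* If $y_-<\theta$ and $\theta+h\le y_+$, then the flag changes during the window, unless the bet ends first. The flag changes at most $2N$ times, so there are at most $2N+1$ starts of this kind.
* Otherwise, a start requires $\theta\in[y_--h-4\varepsilon_j,\,y_-]$ or $\theta\in[y_+-h,\,y_++4\varepsilon_j]$. This has probability at most $2(h+4\varepsilon_j)/\lambda$.

The expected number of starts of tracker $j$ is thus at most

$$2N+1+\frac{2T}{k2^j}\cdot\frac{2(h+4\varepsilon_j)}\lambda\le2N+1+\frac{4T}{kN}+\frac{64c_0\Lambda T}{\lambda\sqrt k}=O\bigl(\Lambda\sqrt{T/k}\bigr),$$

where we used $\lambda\ge\sqrt T$. Multiplying by $O(k)$ and summing over at most $\Lambda$ trackers gives $O(\Lambda^2\sqrt{kT})$. ∎
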